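\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\Ht}{\tilde{H}}
\newcommand{\Rt}{\tilde{R}}

\title{Permutation testing with ridge residuals:\\ a short proof of asymptotic exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Double Residualization test of Hemerik, Thoresen and Finos permutes
ridge residuals in a linear model. Their main theoretical result states that, for a
fixed number of covariates and penalties of order $\oP(n^{1/2})$, this test is
asymptotically equivalent to Kennedy's test under local alternatives, and is
asymptotically exact. We give a short, self-contained proof. The permutations are
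applied to the residualized covariate and then held fixed. They turn this covariate
into nearly orthonormal weight vectors, so that the central limit theorem for
weighted sums of independent errors applies. No limit theorem for permutation
statistics and no third moments are needed.
\\
\\
\emph{keywords:} Permutation test; Ridge regression; Kennedy method; Local alternatives
\end{abstract}

\section{Introduction}

We study a permutation test for one coefficient of a linear model, in which ridge
regression is used to adjust for the other covariates. Tests that permute least
squares residuals go back to \citet{FL83} and \citet{Ken95}, and their large-sample
behaviour was compared by \citet{AR01}. \citet{HTF21} introduced versions based on
ridge residuals, which remain defined when there are more covariates than
observations. Proposition 1 in the supplement of that paper shows that one of these,
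Double Residualization, agrees asymptotically with Kennedy's test when the number of
covariates is fixed. This is the result that we prove again.

The original proof compares ridge and least squares coefficients, and passes through
an intermediate statistic to Kennedy's statistics. It then quotes from \citet{AR01}
that the latter are jointly normal in the limit. This quotation carries the
probabilistic content of the result. The statement assumes third moments, and the
proof is written out for the null hypothesis only.

The usual route to such a limit is to fix the data and apply a combinatorial central
limit theorem \citep{Hoe51} to the random permutation. We fix the covariates and the
permutations, and let the errors be random. Both tests then rank, up to negligible
terms, the inner products of the error vector with a few nearly orthonormal vectors.
The only fact about random permutations that we need is a variance formula. The same
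formula disposes of the estimated nuisance coefficients, the local alternative and
the denominators of the test statistics.

The tools are not new. Conditioning on the permutations is a classical device for
two-sample tests \citep[Section 15.2]{LR05}, used recently by \citet{KK26}. The
variance formula is found in \citet{WW44}. Comparing permuted residuals with permuted
true errors is central in \citet{AR01} and \citet{Tou19}. The final step, from
limiting independence to the level, is the one in \citet{HGF20} and \citet{HTF21}.
Limit theorems for other, studentized permutation tests in regression are given by
\citet{DR17} and by \citet{AN26}, who also allow ridge fits. Our contribution is to
arrange these tools into a brief and complete proof for Double Residualization.

Section \ref{secset} defines the tests. Section \ref{secmain} contains the result and
its proof, and Section \ref{secdisc} some consequences. The Supplementary material,
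which is not used in that proof, treats heavy-tailed covariates and shortens the proof
of the second proposition of \citet{HTF21}.

\section{Residual permutation tests} \label{secset}

\subsection{Notation and assumptions} \label{secnot}

The model is
$$Y=X\beta+Z\gamma+\epsilon,$$
where $X$ is an $n$-vector and $Z$ is an $n\times q$ matrix with a column of 1's. The
number $q$ is fixed. The rows $(X_i,Z_i)$ are i.i.d. The errors are i.i.d. and
independent of the covariates, with mean $0$ and variance $\sigma^2\in(0,\infty)$. The
null hypothesis is $H_0:\beta=0$. For $\lambda\geq0$, write
$$H=Z(Z'Z)^{-1}Z',\quad R=I-H,\quad
\Ht_\lambda=Z(Z'Z+\lambda I)^{-1}Z',\quad \Rt_\lambda=I-\Ht_\lambda .$$
As in \citet{HTF21}, $Z$ has full column rank and $RX\neq0$, with probability 1 (for
$n$ large). Hence no nontrivial linear combination of the covariates is almost surely
zero.

We take the covariates to have finite second moments. \citet{HTF21} do not list this
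condition, but their proof uses one of the same kind, namely that products of sample
standard deviations converge to finite constants. Proposition \ref{propheavy} in the
Supplementary material shows that it suffices for the sample variance of $RX$ to be
bounded in probability. This is implied by the convergence that they use, and also by
their third moment condition if it holds uniformly in $n$.

Let $C=I-n^{-1}\mathbf{1}\mathbf{1}'$ be the centering matrix and $\|\cdot\|$ the
Euclidean norm. For vectors, $\oP$ and $\OP$ refer to this norm. Limits of random
quantities are in probability, as $n\to\infty$, and $\Rightarrow$ denotes convergence
in distribution.

\subsection{Test statistics}

Fix $w\geq2$ and $\alpha\in(0,1)$. Let $P_1=I$ and let $P_2,\dots,P_w$ be uniform
random permutation matrices, independent of each other and of the data. Let
$\rho(a,b)=a'Cb/(\|Ca\|\,\|Cb\|)$ be the sample correlation, with $0/0=0$. The Double
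Residualization and Kennedy statistics are, respectively,
$$T_j=\rho\big((P_j\Rt_\lambda+\Ht_\lambda)Y,\ \Rt_{\lambda_X}X\big),
\qquad T_j^K=\rho\big(P_jRY,\ RX\big),\qquad 1\leq j\leq w.$$
The penalties $\lambda,\lambda_X\geq0$ may be random. Double Residualization rejects
$H_0$ when $p\leq\alpha$, where
$$p=2w^{-1}\min\Big\{\big|\{j:T_j\geq T_1\}\big|,\ \big|\{j:T_j\leq T_1\}\big|\Big\}.$$
Kennedy's test rejects when $p^K\leq\alpha$, with $p^K$ computed in the same way from
the $T_j^K$.

\section{Asymptotic equivalence} \label{secmain}

\subsection{A variance bound}

A random permutation makes a centered vector nearly orthogonal to any given vector.

\begin{lemma} \label{lem}
Let $P$ be a uniform random permutation matrix, independent of the pair of random
$n$-vectors $(a,b)$. If $\mathbf{1}'a=0$, then $a'Pb=\OP(n^{-1/2}\|a\|\,\|b\|)$.
\end{lemma}

\begin{proof}
Condition on $(a,b)$. The matrix $M=\E(P'aa'P)$ is invariant under simultaneous
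permutation of its rows and columns, satisfies $M\mathbf{1}=0$ and has trace
$\|a\|^2$. Hence $M=\|a\|^2C/(n-1)$, and
$\E(a'Pb)^2=b'Mb\leq\|a\|^2\|b\|^2/(n-1)$. Apply Markov's inequality.
\end{proof}

\subsection{Main result}

\begin{proposition} \label{propmain}
Let $\beta=\xi n^{-1/2}$ for a fixed $\xi\in\mathbb{R}$, and let $\lambda$ and
$\lambda_X$ be $\oP(n^{1/2})$. Then $\mathbb{P}(p=p^K)\to1$, so the difference between
the rejection functions of the two tests tends to $0$ in probability. If $\xi=0$, then
$$\mathbb{P}(p\leq\alpha)\to 2\lfloor w\alpha/2\rfloor/w .$$
This limit is at most $\alpha$, and equals $\alpha$ when $\alpha$ is a multiple of
$2/w$.
\end{proposition}

\begin{proof}
The second moment matrix of the covariates is positive definite. By the law of large
numbers, $\|X\|$ and $\|Y\|$ are $\OP(\sqrt n)$, the vector $\hat\delta=(Z'Z)^{-1}Z'X$
converges, the smallest eigenvalue $s$ of $Z'Z$ satisfies $n/s=\OP(1)$, and
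$$\|RX\|/\sqrt n\to\tau>0,\qquad \|CY\|/\sqrt n\to\nu>0$$
for constants $\tau$ and $\nu$. The largest of $n$ i.i.d. square integrable variables
is $\oP(\sqrt n)$, so the entries of $RX=X-Z\hat\delta$ are uniformly $\oP(\sqrt n)$.
Thus the unit vector $u=RX/\|RX\|$ satisfies $\max_i|u_i|\to0$. It also satisfies
$\mathbf{1}'u=0$ and $Hu=0$. We show that both tests rank the numbers
$$S_j=u'P_jRY,\qquad 1\leq j\leq w.$$

\emph{Step 1: the $S_j$ are asymptotically independent and normal.}
For $j\neq k$ the matrix $P_jP_k'$ is uniform, so $(P_j'u)'(P_k'u)\to0$ by Lemma
\ref{lem}. Fix $t\in\mathbb{R}^w$ and put $a=\sum_jt_jP_j'u$. Then $a$ is independent
of $\epsilon$, $\|a\|\to\|t\|$ and $\max_i|a_i|\to0$. The characteristic function of
the errors satisfies $\phi(x)=\exp\{-\sigma^2x^2/2+o(x^2)\}$ as $x\to0$. By bounded
convergence,
$$\E\exp(\mathrm{i}\,a'\epsilon)=\E\prod_{i=1}^n\phi(a_i)\to\exp(-\sigma^2\|t\|^2/2).$$
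Hence $(u'P_1\epsilon,\dots,u'P_w\epsilon)\Rightarrow N(0,\sigma^2I_w)$.

Now $RY=\epsilon+e$, where $e=\beta RX-H\epsilon$. We have $\|e\|=\OP(1)$, because
$\E\|H\epsilon\|^2=q\sigma^2$. So $u'P_je\to0$ for $j\geq2$ by Lemma \ref{lem}, while
$u'P_1e=\beta\|RX\|\to\xi\tau$. Therefore
\begin{equation} \label{eqS}
S=(S_1,\dots,S_w)\Rightarrow G\sim N\big((\xi\tau,0,\dots,0),\ \sigma^2I_w\big).
\end{equation}

\emph{Step 2: both statistics are rescaled versions of $S_j$.}
Since $P_jRY$ and $RX$ are centered, $T_j^K=S_j/\|RY\|$ exactly.

The nonzero eigenvalues of the symmetric matrix $H-\Ht_\lambda$ are
$\lambda/(d+\lambda)$, with $d$ an eigenvalue of $Z'Z$. Its operator norm is thus at
most $\lambda/s=\oP(n^{-1/2})$, and likewise for $\lambda_X$. So the centered
arguments of $T_j$ are
\begin{equation} \label{eqAB}
\begin{aligned}
A_j&:=C(P_j\Rt_\lambda+\Ht_\lambda)Y=P_jRY+CHY+\oP(1),\\
B&:=C\Rt_{\lambda_X}X=RX+\oP(1).
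\end{aligned}
\end{equation}
As $CY=RY+CHY$ is an orthogonal decomposition,
\begin{equation} \label{eqlen}
\|P_jRY+CHY\|^2=\|CY\|^2+2(CHY)'P_jRY.
\end{equation}
The last term is $0$ for $j=1$, and is $\OP(\sqrt n)$ for $j\geq2$ by Lemma \ref{lem}.
Hence $\|A_j\|/\sqrt n\to\nu$. Further, $\|B\|/\sqrt n\to\tau$. Since $RX$ is
orthogonal to $CHY$, \eqref{eqAB} and the Cauchy--Schwarz inequality give
$A_j'B=\|RX\|S_j+\oP(\sqrt n)$. Consequently
\begin{equation} \label{eqT}
\nu\sqrt n\,T_j=S_j+\oP(1).
\end{equation}

\emph{Step 3: ranks.}
By \eqref{eqS} and \eqref{eqT}, $(S,\nu\sqrt n\,T)\Rightarrow(G,G)$, where
$T=(T_1,\dots,T_w)$. The entries of $G$ are almost surely distinct, and the ordering
of a vector with distinct entries is locally constant. By the continuous mapping
theorem, the probability that $S$ and $T$ have no ties and are ordered alike tends
to 1. On this event $p=p^K$. Moreover, the rank of $T_1$ converges in distribution to
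the rank of $G_1$, which is uniform on $\{1,\dots,w\}$ if $\xi=0$. The test rejects
for the $\lfloor w\alpha/2\rfloor$ lowest and the $\lfloor w\alpha/2\rfloor$ highest
ranks, and these two sets are disjoint. This gives the limiting level.
\end{proof}

\section{Discussion} \label{secdisc}

We have derived the equivalence of Double Residualization and Kennedy's test from the
law of large numbers, one variance formula and a second-order expansion of a
characteristic function. The joint normality that was previously quoted is Step 1.
Because \eqref{eqS} holds for every $\xi$, the proof also gives the limiting power. It
is the probability that the rank test rejects when applied to $G$, where
$\tau^2=\min_\delta\E(X_1-Z_1\delta)^2$.

The test of \citet{FL83} is covered with little extra work. Its statistics are
$\rho(RP_jRY,RX)=S_j/\|RP_jRY\|$. Lemma \ref{lem}, applied with $a=RY$, the matrix
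$P_j'$, and $b$ running through an orthonormal basis of the column space of $Z$, gives
$\|HP_jRY\|=\OP(1)$ for $j\geq2$. For $j=1$ this norm is $0$. Since
$RY=\epsilon+\OP(1)$, it follows that $\|RP_jRY\|/\sqrt n\to\sigma$, and Step 3
applies. All three \emph{p}-values therefore coincide with probability tending to 1.

Like the original result, ours concerns fixed $q$ and errors that are independent of
the covariates. It says nothing about $q>n$ or heteroscedasticity. Neither proof
covers covariates so heavy-tailed that the sample variance of $RX$ is unbounded in
probability.

\newpage
\section*{Supplementary material}

First we remove the second moment assumption on the covariates, as announced in
Section \ref{secnot}.

\begin{proposition} \label{propheavy}
Proposition \ref{propmain} remains true without any moment assumption on the
covariates, provided that $\|RX\|=\OP(\sqrt n)$.
\end{proposition}

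\begin{proof}
Write $W=(X,Z)$, with rows $W_i$, and let $s_0\leq s$ be the smallest eigenvalue of
$W'W$. For large $K$, the second moment matrix of $W_1$ restricted to
$\{\|W_1\|\leq K\}$ is positive definite, and it increases with $K$. Put
$$\tau_K^2=\min_\delta\E\big\{(X_1-Z_1\delta)^2;\ \|W_1\|\leq K\big\}>0.$$
The law of large numbers for the retained rows gives $n/s_0=\OP(1)$ and
\begin{equation} \label{eqtrunc}
n^{-1}\sum_{i:\,\|W_i\|\leq K}(RX)_i^2\geq\tau_K^2-\oP(1).
\end{equation}
So $\tau_K$ increases to a finite limit $\tau$. The minimizers defining $\tau_K$ are
then bounded, and by Fatou's lemma a limit point $\delta$ has
$\E(X_1-Z_1\delta)^2\leq\tau^2$. Since $\|RX\|\leq\|X-Z\delta\|$, we get
$\|RX\|/\sqrt n\to\tau$.

From $\|RX\|^2\geq s_0(1+\|\hat\delta\|^2)$ we obtain $\hat\delta=\OP(1)$. The entries
of $RX$ with $\|W_i\|\leq K$ are therefore uniformly $\OP(1)$. By \eqref{eqtrunc}, the
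squares of the other entries sum to at most $n(\tau^2-\tau_K^2)+\oP(n)$. As $K$ is
arbitrary, $\max_i|u_i|\to0$. Step 1 now holds unchanged, and $\|RY\|/\sqrt n\to\sigma$.

Next, $\hat\gamma=(Z'Z)^{-1}Z'Y$ lies within $\|H\epsilon\|/\sqrt s$ of
$\gamma+\beta\hat\delta$, so it is $\OP(1)$. Hence
$$\|(H-\Ht_\lambda)Y\|=\lambda\|Z(Z'Z+\lambda I)^{-1}\hat\gamma\|
\leq\lambda\|\hat\gamma\|/\sqrt s=\oP(1).$$
The same argument applies to $X$, so \eqref{eqAB} holds. Let $D=\|CY\|$, which is at
least $\|RY\|$ and so tends to infinity. By \eqref{eqlen} and Lemma \ref{lem},
$\|A_j\|=D+\OP(1)$. By \eqref{eqAB},
$$\frac{A_j'B}{\|RX\|}=S_j+\Delta+\oP(1),\qquad
\Delta:=\frac{(CHY)'(B-RX)}{\|RX\|}=\oP(D).$$
Multiplying by $D/\|A_j\|=1+\OP(1/D)$ gives
$$\frac{D\|B\|}{\|RX\|}\,T_j-\Delta=S_j+\oP(1).$$
The factor and the shift on the left do not depend on $j$, so they do not affect the
ranks. Step 3 completes the proof.
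\end{proof}

\bigskip
Proposition 2 of \citet{HTF21} is a correlation inequality for the transformed outcomes
$Y^{*j}=h+P_jr$, where $h=\Ht_\lambda Y$ and $r=\Rt_\lambda Y$. Here $n$ and $q$ are
arbitrary and $Z$ need not contain a column of 1's. For vectors $U,V$ whose entries
have mean zero, we write $cov(U,V)=\E(U'V)/n$, and define $var$ and $cor$ accordingly.
The original proof takes $P_jr$ to be uncorrelated with $Y$ and $h$. We ensure this by
requiring $\E(P_jr\mid X,Z,Y)=0$. That holds if the $P_j$ encode independent random
sign-flips, and it holds for permutations if the entries of $r$ sum to zero.

\begin{proposition} \label{propcor}
Let $\lambda>0$ be any function of the data. Suppose that the entries of $Y$ and $h$
have mean zero and finite variance, and that $\E(P_jr\mid X,Z,Y)=0$ for $j\geq2$. Then
$cor(Y,Y^{*j})>cor(Y^{*j},Y^{*k})$ for $2\leq j<k\leq w$.
\end{proposition}

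\begin{proof}
Put $a=var(h)$, $b=var(r)$ and $c=cov(h,r)$. The ridge coefficient $\hat\gamma_\lambda$
satisfies $h=Z\hat\gamma_\lambda$ and $Z'r=\lambda\hat\gamma_\lambda$, so
$h'r=\lambda\|\hat\gamma_\lambda\|^2$. Since $Z'Y$ is not almost surely zero, $c>0$,
and hence $a,b>0$. Conditioning on the data gives
$$cor(Y,Y^{*j})=\frac{a+c}{\sqrt{(a+b+2c)(a+b)}},\qquad
cor(Y^{*j},Y^{*k})=\frac{a}{a+b}.$$
The claim follows from
\begin{equation} \label{eqid}
(a+c)^2(a+b)-a^2(a+b+2c)=2abc+c^2(a+b),
\end{equation}
whose right-hand side is positive.
\end{proof}

The condition on $P_jr$ cannot simply be omitted. For permutations in general, the two
correlation formulas hold with $Y-Cr$ and $Cr$ in place of $h$ and $r$, so that
$c=\E(h'Cr)/n$. Take $n=q=2$ and let the entries of $Z$ and $Y$ be independent standard
normal. At $Z=\mathrm{diag}(2,1)$, $Y=(1,1)'$ and $\lambda=1$ we have $h'Cr<0$. Use
$\lambda=1$ on a small neighbourhood of this point and on its images under
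$Y\mapsto-Y$ and exchange of the rows. Use a very large constant penalty elsewhere.
Then $h$ has mean zero, $a$ and $b$ are close to $1/2$, and $c$ is negative and close
to $0$. So \eqref{eqid} is negative and the inequality is reversed.

\end{document}
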